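# Existence and design of observable switching signals for switched differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched linear differential-algebraic equations (DAEs) with $s$ regular modes and $n$ states, where the switching signal can be chosen freely and the output, including its Dirac impulses, is measured exactly. A switch may erase part of the state, so a signal that reveals the initial state need not exist even if every nonzero state is visible under some signal. We give a subspace recursion that decides whether such a signal exists from every initial mode. For rational data it yields, in polynomial time, either an obstruction or mode sequences with at most $sn(n+1)/2$ switches that work for almost all switching times. It also gives a Kalman-type reachability test for discrete-time switched systems with singular matrices. Two weaker requirements are much harder to decide. Existence from one given initial mode is PSPACE-complete, already for networks of capacitors and ideal switches, and may require $2^{n-o(n)}$ switches. Existence of a signal that determines only the final state is undecidable.

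## 1. Introduction

Circuits with ideal switches, and other systems whose constraints change over time, are modeled by switched DAEs
$$E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x. \tag{1}$$
The state has dimension $n$, the switching signal $\sigma$ takes values in $\{1,\dots,s\}$, and every pair $(E_i,A_i)$ is assumed to be regular. We write $i_k$ for the mode that is active on $[t_k,t_{k+1})$ and $\tau_k=t_{k+1}-t_k$ for its duration.

For a given signal, state reconstruction is well understood. Tanwani and Trenn (2012) characterize observability, that is, recovery of the initial state. Tanwani and Trenn (2017) characterize determinability, that is, recovery of the final state, and build an observer on it. They later weakened this hypothesis to detectability (Tanwani and Trenn, 2019). If the switches are operated by the experimenter, another question comes first: does a suitable signal exist, and how can it be found?

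For switched ordinary differential equations (ODEs), the answer is due to Sun et al. (2002) and Xie and Wang (2003). An observable signal exists exactly when no nonzero subspace of $\bigcap_i\ker C_i$ is invariant under all $A_i$. This rests on invertibility of the flows: what is not measured now can still be measured later. The discrete-time criteria and length bounds of Ge et al. (2001) and Mason and Girard (2025) also concern invertible matrices. Without invertibility, even the set of reachable states need not be a subspace (Stanford and Conner, 1980).

For switched DAEs, Meng and Zhang (2006) give separate necessary and sufficient conditions for reachability, and Manucci and Unger (2024) enclose the reachable and observable sets in computable subspaces. We know of no earlier exact geometric criterion. Related decidability questions in discrete time, notably observability under *all* signals, are studied by Gurvits (2002), Babaali and Egerstedt (2003) and Jungers et al. (2016).

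The difficulty with DAEs is that a switch which exposes one part of the state may destroy another. Three questions that have the same answer for ODEs then become different.

- **(P1)** Is there, for every mode, an observable signal starting in that mode?
- **(P2)** Is there an observable signal starting in one given mode?
- **(P3)** Is there a determinable signal?

## 2. Contribution and Layout

Each question asks for less than the previous one, but is harder to decide. In the table, all transitions between modes are allowed, and complexity refers to rational system matrices.

| | Decision problem | Switches in the worst case | Result |
|---|---|---|---|
| (P1) | polynomial time | at most $sn(n+1)/2$ | Theorem 1 |
| (P2) | PSPACE-complete | $2^{n-o(n)}$, with $O(n^2)$ modes | Theorem 2 |
| (P3) | undecidable | no computable bound | Theorem 3 |

Section 3 reduces the zero-output behavior of (1) to linear maps on a graph. Section 4 contains the main result, a geometric criterion for (P1) with a construction of the signal. Section 5 applies it to reachability. Sections 6 and 7 treat (P2) and (P3), and the two algorithmic proofs are in Appendix A.

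The closest precedent for our method is in automata theory. Lee and Yannakakis (1994) find adaptive distinguishing experiments for finite-state machines by refining a partition with only those inputs that merge no states. They also show that the non-adaptive problem is PSPACE-complete. Our recursion carries their refinement idea over to subspaces and continuous flows. The signals obtained here do not depend on the measurements, and their mode sequences are computed without evaluating matrix exponentials.

## 3. Preliminaries

### 3.1. Solutions and signals

Solutions of (1) are piecewise-smooth distributions (Trenn, 2009). For a regular pair $(E,A)$ there are invertible $S,T$ with $SET=\operatorname{diag}(I,N)$ and $SAT=\operatorname{diag}(J,I)$, where $N$ is nilpotent (Berger et al., 2012). Put
$$\Pi=T\operatorname{diag}(I,0)T^{-1},\quad A^{\rm diff}=T\operatorname{diag}(J,0)T^{-1},\quad E^{\rm imp}=T\operatorname{diag}(0,N)T^{-1}.$$
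The consistency space is $\mathfrak C=\operatorname{im}\Pi$. Let $O^{\rm diff}$ and $O^{\rm imp}$ be obtained by stacking $C\Pi(A^{\rm diff})^m$ and $C(E^{\rm imp})^{m+1}$, respectively, for $0\le m<n$.

**Lemma 1** (Tanwani and Trenn, 2017, Sections 3.2 and 4.1). *Let $u=0$ and let mode $j$ be active on $[t_k,t_{k+1})$. Then $x(t_k^+)=\Pi_jx(t_k^-)$, and $\dot x=A_j^{\rm diff}x$ on the open interval. The output has no impulse at $t_k$ if and only if $O_j^{\rm imp}x(t_k^-)=0$. It vanishes on the open interval if and only if $O_j^{\rm diff}x(t_k^+)=0$.*

A *signal with $L$ switches* consists of modes $i_0,\dots,i_L$, consecutive ones distinct, and positive durations. Solutions are taken on $(t_0,t_{L+1})$, so for $u=0$ the initial state is any point of $\mathfrak C_{i_0}$. A solution is *silent* if $u=0$ and $y=0$, impulses included.

**Definition 2.** A signal is *observable* if every silent solution has $x(t_0^+)=0$. It is *determinable* if every silent solution has $x(t_L^+)=0$.

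By linearity, these conditions say that input and output determine the initial or the final state. The second is $(t_0,t]$-determinability in the sense of Tanwani and Trenn (2017), for $t\in(t_L,t_{L+1})$.

Our examples use modes of the form
$$P\dot x=(P-I)x,\qquad P^2=P. \tag{2}$$
Such a mode is regular, with $\Pi=P$ and $A^{\rm diff}=E^{\rm imp}=0$.

### 3.2. A graph model for silent solutions

**Definition 3.** A *model* is a finite directed graph, possibly with loops and parallel edges, carrying the following data. Each node $i$ has a real vector space $\mathcal U_i$ of finite dimension $\nu_i$ and a linear map $G_i:\mathcal U_i\to\mathcal U_i$. Each edge $\gamma:i\to j$ has a linear test map $H_\gamma$ defined on $\mathcal U_i$ and a linear jump map $J_\gamma:\mathcal U_i\to\mathcal U_j$.

A *timed walk* consists of edges $\gamma_k:i_k\to i_{k+1}$ and durations $\tau_k>0$, for $0\le k<L$. A *run* along it is a sequence $x_k\in\mathcal U_{i_k}$ with
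$$H_{\gamma_k}e^{G_{i_k}\tau_k}x_k=0,\qquad x_{k+1}=J_{\gamma_k}e^{G_{i_k}\tau_k}x_k. \tag{3}$$
The timed walk is *observable* if every run has $x_0=0$.

The model of (1) has one node for each mode and one edge $\gamma:i\to j$ for each pair $i\ne j$. Its data are
$$\mathcal U_i=\mathfrak C_i\cap\ker O_i^{\rm diff},\qquad G_i=A_i^{\rm diff}|_{\mathcal U_i},\qquad H_\gamma x=(O_j^{\rm imp}x,\;O_j^{\rm diff}\Pi_jx).$$
The map $J_\gamma$ is $\Pi_j$ followed by any projection onto $\mathcal U_j$, so it equals $\Pi_j$ on $\ker H_\gamma$. By Lemma 1, the runs are exactly the sequences $x_k=x(t_k^+)$ of silent solutions. Observable signals therefore correspond to observable timed walks.

For rational matrices this model is computable in polynomial time. Indeed, choose $\lambda\in\{0,\dots,n\}$ with $\lambda E-A$ invertible. If $V$ and $W$ are bases of the image and kernel of $((\lambda E-A)^{-1}E)^n$, one can take $T=[V,W]$ and $S=[EV,AW]^{-1}$.

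Eliminating $x_1,\dots,x_L$ from (3) gives an equation $\mathcal O(\tau)x_0=0$, where $\mathcal O(\tau)$ has the block rows
$$H_{\gamma_k}e^{G_{i_k}\tau_k}\Phi_k(\tau),\qquad \Phi_0=I,\quad \Phi_{k+1}=J_{\gamma_k}e^{G_{i_k}\tau_k}\Phi_k. \tag{4}$$
This matrix is entire in $\tau$. Hence, *if $\mathcal O(\tau)$ is injective on a subspace for one $\tau\in\mathbb R^L$, then it is injective there for almost all positive $\tau$.*

## 4. Observability from Every Initial Mode

This section applies to any model. In particular, forbidden transitions are handled by deleting edges.

### 4.1. Information lost at a single switch

**Definition 4.** An edge $\gamma:i\to j$ is *safe* for a subspace $\mathcal V\subseteq\mathcal U_i$ if
$$\mathcal V\cap\ker H_\gamma\cap\ker J_\gamma=\{0\}.$$

A safe edge erases no nonzero state of $\mathcal V$ without producing an output. It is then also safe for every subspace of $\mathcal V$, so more edges become usable as the uncertainty shrinks. The obstruction to observability is an uncertainty that no safe edge can reduce.

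**Definition 5.** A *trap* is a family $(\mathcal V_i)_{i\in I}$ of nonzero $G_i$-invariant subspaces $\mathcal V_i\subseteq\mathcal U_i$, indexed by a nonempty set of nodes, with the following property. If $i\in I$ and $\gamma:i\to j$ is safe for $\mathcal V_i$, then
$$j\in I,\qquad H_\gamma\mathcal V_i=\{0\},\qquad J_\gamma\mathcal V_i=\mathcal V_j.$$

### 4.2. Combining safe switches

Let $\langle\mathcal V\mid G\rangle$ be the largest $G$-invariant subspace of $\mathcal V$. Starting from $\mathcal F_i^0=\mathcal U_i$, define
$$\boxed{\;\mathcal F_i^{k+1}=\Big\langle\,\mathcal F_i^k\cap\bigcap_{\substack{\gamma:i\to j\\ \text{safe for }\mathcal F_i^k}}\big(\ker H_\gamma\cap J_\gamma^{-1}\mathcal F_j^k\big)\;\Big|\;G_i\Big\rangle.\;} \tag{5}$$
Here $J_\gamma^{-1}$ denotes the preimage. The spaces decrease, and they stay constant once a round changes none of them. Their limits $\mathcal F_i$ are thus reached within $\sum_i\nu_i$ rounds. Put
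$$L_*=\sum_i\frac{\nu_i(\nu_i+1)}2 .$$
For system (1) we have $L_*\le sn(n+1)/2$.

**Lemma 6.** *From every node there is a timed walk with $L\le L_*$ edges such that every run has $x_L\in\mathcal F_{i_L}$, and every run with $x_L=0$ has $x_0=0$.*

*Proof.* We build the walk edge by edge. Let $i$ be the current node and $\mathcal Q\subseteq\mathcal U_i$ the space of end points of runs. Initially $\mathcal Q=\mathcal U_{i_0}$. We stop if $\mathcal Q\subseteq\mathcal F_i$. Otherwise $\mathcal Q$ has a *level* $k$, defined by
$$\mathcal Q\subseteq\mathcal F_i^k,\qquad \mathcal Q\not\subseteq\mathcal F_i^{k+1}.$$

The span of the spaces $e^{G_i\tau}\mathcal Q$, $\tau>0$, is $G_i$-invariant, contains $\mathcal Q$ and lies in $\mathcal F_i^k$. By (5), there are therefore a duration $\tau>0$ and an edge $\gamma:i\to j$, safe for $\mathcal F_i^k$, such that
$$\mathcal Q':=e^{G_i\tau}\mathcal Q\not\subseteq\ker H_\gamma\cap J_\gamma^{-1}\mathcal F_j^k.$$
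Append this duration and edge. The new space of end points is $\mathcal Q^+=J_\gamma(\mathcal Q'\cap\ker H_\gamma)$. Since $\gamma$ is safe for $\mathcal Q'$, no run passes from a nonzero state to zero in this step.

If $H_\gamma\mathcal Q'\ne\{0\}$, then $\dim\mathcal Q^+<\dim\mathcal Q$. Otherwise the dimension is unchanged and $\mathcal Q^+\not\subseteq\mathcal F_j^k$, so the level decreases.

Now count the steps that start with $\dim\mathcal Q=d$. Their levels are distinct. Each of them occurs at a pair $(i,k)$ with $\mathcal F_i^k\ne\mathcal F_i^{k+1}$ and $d\le\dim\mathcal F_i^k\le\nu_i$. For fixed $i$ there are at most $\max(\nu_i-d+1,0)$ such $k$. Summing over $i$ and $d\ge1$ gives $L_*$. ∎

**Theorem 1 (Observability characterization).** *For any model, and in particular for the model of (1), the following are equivalent.*

1. *From every node there is an observable timed walk.*
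2. *There is no trap.*
3. *$\mathcal F_i=\{0\}$ for all $i$.*

*In this case every node is the start of a walk with at most $L_*$ edges that is observable for almost all durations. For rational data, a deterministic polynomial-time algorithm returns either such walks or a trap.*

*Proof.* $1\Rightarrow2$. Suppose there is a trap, and take any timed walk from a node $i_0\in I$. As long as its edges are safe for the spaces of the trap, every $x_0\in\mathcal V_{i_0}$ has a run, and $x_0\mapsto x_k$ is a bijection onto $\mathcal V_{i_k}$. If this continues to the end, the walk is not observable. Otherwise let $\gamma_k$ be the first unsafe edge. By invariance of $\mathcal V_{i_k}$, some nonzero $x_0$ gives
$$e^{G_{i_k}\tau_k}x_k\in\ker H_{\gamma_k}\cap\ker J_{\gamma_k}.$$
Its run continues with zeros, so again the walk is not observable.

$2\Rightarrow3$. Suppose $d=\max_i\dim\mathcal F_i>0$, and let $I$ be the set of nodes attaining the maximum. Let $i\in I$ and let $\gamma:i\to j$ be safe for $\mathcal F_i$. Since the limit is a fixed point of (5), we have $H_\gamma\mathcal F_i=\{0\}$ and $J_\gamma\mathcal F_i\subseteq\mathcal F_j$. Safety makes $J_\gamma$ injective on $\mathcal F_i$. Maximality then gives $j\in I$ and $J_\gamma\mathcal F_i=\mathcal F_j$. Thus $(\mathcal F_i)_{i\in I}$ is a trap.

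$3\Rightarrow1$. The timed walks of Lemma 6 are observable and have at most $L_*$ edges. By the observation after (4), they remain observable for almost all durations.

The algorithm is given in Appendix A.1. ∎

For switched ODEs every edge is safe, and Theorem 1 reduces to the criterion of Sun et al. (2002). Since almost all durations work, a minimum dwell time is no restriction.

The constant $1/2$ in $L_*$ cannot be improved, as the next result shows when $s/\nu\to\infty$. It adapts the transposition example of Hibbard (1961).

**Proposition 7.** *For all $s>\nu\ge1$ there is a system (1) with $s$ modes, scalar output and $\nu_i=\nu$ for all $i$, which satisfies (P1) and needs at least $(s-\nu+1)\nu(\nu+1)/2$ switches from some initial mode.*

*Proof.* Take a directed path of $s-\nu$ nodes and further nodes $b_1,\dots,b_\nu$. Add edges from the end of the path to each $b_k$, and from each $b_k$ to its beginning. Let $\mathcal U_i=\mathbb R^\nu$ and $G_i=0$. These edges have $J=I$ and $H=0$, with two exceptions: the edge into $b_1$ has $Hx=x_1$, and the edge into $b_k$, $k\ge2$, exchanges coordinates $k-1$ and $k$. All other transitions have $J=0$ and $H=0$.

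To realize this model, take a state with $s$ blocks $\mathbb R^\nu\times\mathbb R$ and modes (2). Let $P_j$ be the identity on block $j$, and let it send $(x,z)$ in block $i\ne j$ to $(J_\gamma x,H_\gamma x)$ in block $j$, where $\gamma:i\to j$. The output of mode $j$ is the last coordinate of block $j$.

Along the listed edges, the end points of runs form a coordinate subspace $\mathbb R^X$, starting with $X=\{1,\dots,\nu\}$. These edges are always safe, and they can empty $X$ by moving its elements to position 1 in turn. So (P1) holds. Conversely, an observable walk must empty $X$ before it ends or uses another transition. The sum of the elements of $X$ falls only on arrival at some $b_k$, and then by at most one. Starting at $b_1$, each such arrival costs $s-\nu+1$ switches. ∎

### 4.3. An illustrative example

Consider two capacitors with voltages $x_1,x_2$ and three modes (2):
$$P_1=I,\ y=0;\qquad P_2=\operatorname{diag}(1,0),\ y=x_1;\qquad P_3=\operatorname{diag}(0,1),\ y=x_2.$$
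Reading one capacitor shorts the other. From mode 1, every nonzero state is visible under some signal. However, neither switch is safe for $\mathcal U_1=\mathbb R^2$, so this space is a trap.

Now add a mode with $P_4=I$ and $y=x_1$. The first round of (5) gives $\mathcal F_1^1=\{x_1=0\}$ through the edge $1\to4$, and $\mathcal F_4^1=\{0\}$ through the edge $4\to3$. The second round gives $\mathcal F_1^2=\{0\}$. Since $\mathcal U_2=\mathcal U_3=\{0\}$, (P1) holds. From mode 1, the sequence $1,4,3$ is observable.

## 5. Consequences for Reachability

### 5.1. Discrete time

Consider $x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k$ in $\mathbb R^n$, with finitely many modes and possibly singular $A_i$. Define $\mathcal S_0=\{0\}$ and
$$\mathcal S_{k+1}=\mathcal S_k+\sum_{i:\ \mathcal S_k+\operatorname{im}[A_i,B_i]=\mathbb R^n}\big(A_i\mathcal S_k+\operatorname{im}B_i\big). \tag{6}$$

**Corollary 8.** *Every state is reachable from the origin if and only if $\mathcal S_n=\mathbb R^n$. In that case one mode sequence of length at most $n(n+1)/2$ allows every state to be steered to every other.*

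*Proof.* The states reachable along a fixed sequence form a subspace. Countably many proper subspaces cannot cover $\mathbb R^n$. So all states are reachable exactly when one sequence reaches them all, and by linearity it then does so from any initial state.

Take a model with one node, $\mathcal U=\mathbb R^n$, $G=0$, and loops $(H_i,J_i)=(B_i^\top,A_i^\top)$. A vector is orthogonal to the reachable space of a sequence exactly when it starts a run along the reversed sequence. Taking orthogonal complements turns (5) into (6), and Theorem 1 applies. ∎

### 5.2. Switched DAEs

Let the inputs of (1) be piecewise smooth, without impulses, and free to jump at switching times. For a given $x(t_k^-)$, the values attainable at the end of an interval with mode $j$ form the set
$$e^{A_j^{\rm diff}\tau_k}\Pi_jx(t_k^-)+\mathcal R_j.$$
Here $\mathcal R_j$ is the reachable space of that mode, which is $A_j^{\rm diff}$-invariant and independent of $\tau_k$ (Dai, 1989; Küsters et al., 2015). The states possible in mode $j$ form $\mathcal X_j=\mathfrak C_j+\mathcal R_j$. Call a signal *reachable* if all of $\mathcal X_{i_L}$ is attainable at its end from $x(t_0^-)=0$. The same signal must serve all targets.

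Define a dual model as follows. Let $\mathcal U_j$ consist of the functionals $\eta$ on $\mathcal X_j$ that vanish on $\mathcal R_j$, with $G_j\eta=\eta\circ A_j^{\rm diff}$. For $\gamma:j\to i$, $i\ne j$, put $H_\gamma\eta=(\eta\circ\Pi_j)|_{\mathcal R_i}$. Let $J_\gamma$ agree on $\ker H_\gamma$ with $\eta\mapsto(\eta\circ\Pi_j)|_{\mathcal X_i}$.

**Corollary 9.** *Every mode is the last mode of a reachable signal if and only if (5), applied to the dual model, ends with zero at all nodes.*

*Proof.* The attainable spaces satisfy $\mathcal P_0=\mathcal R_{i_0}$ and $\mathcal P_k=e^{A_{i_k}^{\rm diff}\tau_k}\Pi_{i_k}\mathcal P_{k-1}+\mathcal R_{i_k}$. By induction, a functional on $\mathcal X_{i_L}$ vanishes on $\mathcal P_L$ exactly when it starts a run along the reversed signal. Apply Theorem 1. ∎

## 6. A Prescribed Initial Mode

When (P1) fails, Theorem 1 identifies some bad initial modes. Classifying all initial modes is much harder, even for elementary circuits.

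A *capacitor network* consists of $n$ grounded unit capacitors. Each mode shorts a set $Z$ of them and may connect one pair $\{a,b\}$, disjoint from $Z$, in parallel. By conservation of charge, this is a mode (2) in which $P$ sets the coordinates in $Z$ to zero and replaces $x_a,x_b$ by their mean. The outputs are capacitor voltages.

**Theorem 2.** *Consider (1) with all transitions allowed.*

*(a) If an observable signal starts in a given mode, then there is one with at most $2^n-1$ switches.*

*(b) There are capacitor networks with $O(n^2)$ modes for which such a signal exists, but needs $2^{n-o(n)}$ switches.*

*(c) For rational data, (P2) is PSPACE-complete. So is the existence of an observable signal with freely chosen initial mode. Both problems are already hard for capacitor networks.*

The lower bounds come from one construction. Fix sets $X_{\rm in},X_{\rm out}\subseteq\{1,\dots,n\}$ of the same size $d\ge1$, and take the following modes:

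- a *start* mode, which shorts the complement of $X_{\rm in}$;
- a *read* mode, which shorts the complement of $X_{\rm out}$ and measures the voltages in $X_{\rm out}$;
- for each capacitor, a mode that shorts only that capacitor;
- a list of *sharing* modes $(Z,\{a,b\})$.

Only the read mode has a nonzero output. Call two $d$-element sets $X,X'$ *adjacent* if, for some sharing mode, both avoid $Z$ and their symmetric difference is $\{a,b\}$.

**Lemma 10.** *An observable signal from the start mode exists if and only if $X_{\rm in}$ and $X_{\rm out}$ are connected under this adjacency. Its number of switches is at least their distance.*

*Proof.* Let $X'=(X\setminus\{a\})\cup\{b\}$ be adjacent to $X$. The sharing mode, followed by shorting $a$, maps $\mathbb R^X$ bijectively onto $\mathbb R^{X'}$. Following a path to $X_{\rm out}$ and then reading gives an observable signal.

Conversely, an observable signal must use the read mode, and every silent solution is zero from its first use onward. The product of the projectors up to and including this use is therefore injective on $\mathbb R^{X_{\rm in}}$. So its minor with rows $X_{\rm out}$ and columns $X_{\rm in}$ is nonzero.

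By the Cauchy–Binet formula, there are $d$-element sets $X_{\rm in}=X_0,\dots,X_\ell=X_{\rm out}$ such that the $k$-th projector has a nonzero $(X_k,X_{k-1})$ minor. Each projector is diagonal apart from at most one $2\times2$ block of rank one. Hence $X_k$ and $X_{k-1}$ avoid $Z$ and agree outside this block, so they are equal or adjacent. ∎

*Proof of Theorem 2.* (a) We use the exterior algebra argument of Lovász (1977) and Frankl (1982). Take an observable signal from the given mode with the least number $L$ of switches. For $0\le k\le L$, let $\mathcal Q_k$ be the space of values $x(t_{k+1}^-)$ of solutions that are silent on $(t_0,t_{k+1})$. Let $\mathcal K_k$ be the space of all values $x(t_{k+1}^-)\in\mathbb R^n$ that produce zero output on $[t_{k+1},t_{L+1})$, with $\mathcal K_L=\mathbb R^n$.

Observability gives $\mathcal Q_k\cap\mathcal K_k=\{0\}$. It also implies that a silent solution on $(t_0,t_{k+1})$ ending at zero starts at zero.

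If $\mathcal Q_k\cap\mathcal K_l=\{0\}$ for some $k<l$, deleting the intervals $k+1,\dots,l$ would therefore leave an observable signal. Should this make two consecutive modes equal, they can be merged, because a consistent state causes no jump or impulse. By minimality, $\mathcal Q_k\cap\mathcal K_l\ne\{0\}$ for all $k<l$.

Let $\alpha_k,\beta_k$ be exterior products of bases of $\mathcal Q_k,\mathcal K_k$, the empty product being 1. Then $\alpha_k\wedge\beta_k\ne0$, while $\alpha_k\wedge\beta_l=0$ for $k<l$. Thus $\alpha_0,\dots,\alpha_L$ are linearly independent in the exterior algebra of $\mathbb R^n$, and $L+1\le2^n$.

(b) For $n\ge4$ put $q=\lfloor\frac12\log_2n\rfloor$, $m=\lfloor n/(2q)\rfloor$ and $r=\binom{2q}{q}\le n$. Form $m$ blocks of $2q$ capacitors, and consider sets consisting of $q$ elements from each block. The $q$-element subsets of a block can be listed as $Y_0,\dots,Y_{r-1}$ so that consecutive sets differ by one exchange (the revolving-door order; Nijenhuis and Wilf, 1978).

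We choose sharing modes so that the configurations of the first $k$ blocks form a path with $r^k$ vertices. For $k=0$ this is a single vertex. Suppose the path for $k-1$ has ends $W_0,W_1$. For each $v=0,\dots,r-2$ add a sharing mode that

- shorts the complement of $W_{v\bmod2}$ in the first $k-1$ blocks;
- shorts the complement of $Y_v\cup Y_{v+1}$ in block $k$;
- connects the two capacitors in which $Y_v$ and $Y_{v+1}$ differ.

These modes join $r$ copies of the old path at alternating ends, which gives the required path. Let $X_{\rm in},X_{\rm out}$ be the ends of the last path. Adjacency preserves the number of elements in each block, so their distance is $r^m-1$. This is $2^{n-o(n)}$ because $r\ge4^q/(2q+1)$. There are $m(r-1)+n+2=O(n^2)$ modes, and Lemma 10 applies.

(c) Membership in PSPACE is proved in Appendix A.2. For hardness we use the sliding token problem. Its input is a graph with two independent sets of equal size. It asks whether one can be turned into the other by repeatedly replacing a vertex by a neighbor, keeping the set independent throughout. This problem is PSPACE-complete (Hearn and Demaine, 2005; Bonsma and Cereceda, 2009).

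Take one capacitor per vertex, and let $X_{\rm in},X_{\rm out}$ be the given sets. For each edge $\{a,b\}$ take the sharing mode whose set $Z$ consists of all other neighbors of $a$ or $b$. The sets adjacent to an independent set are then exactly those obtained by one legal move. Lemma 10 shows that (P2) is hard.

For a free initial mode, add a capacitor that is shorted only in the start mode and is never connected or measured. Its voltage is unobservable from every other initial mode, and it has no effect on signals from the start mode. ∎

## 7. Existence of Determinable Signals

For determinability, erasing a state is as useful as measuring it. Let $\mathcal N_i$ be the limit of (5) when the intersection is taken over *all* edges leaving $i$. These spaces are invariant under the flows and mapped into each other by the switches. Their states are silent under every signal.

**Theorem 3.** *Consider (1) with all transitions allowed.*

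*(a) A determinable signal exists if and only if some signal, starting in some mode $i$, maps all of $\mathcal N_i$ to zero. If all $\mathcal N_i$ vanish, at most $L_*$ switches are needed from any initial mode.*

*(b) Existence of a determinable signal is undecidable, already for integer matrices, $n=6$ and modes of the form (2). No computable function of the system data bounds the number of switches needed.*

*Proof.* (a) The condition is necessary because states of $\mathcal N_i$ are silent. For sufficiency, repeat the construction of Lemma 6 with all edges admitted. Each step still lowers the dimension, or preserves it and lowers the level. Within $L_*$ steps all runs therefore end in some $\mathcal N_j$. This proves the bound when these spaces vanish. In general, switch to mode $i$ if $j\ne i$, and continue with the signal that maps $\mathcal N_i$ to zero.

(b) It is undecidable whether some product of given integer $3\times3$ matrices $M_1,\dots,M_r$ is zero (Paterson, 1970). Reductions of this kind are familiar for hybrid systems (Blondel and Tsitsiklis, 1999), and we only need to express the problem by projectors. On $\mathbb R^3\times\mathbb R^3$ take zero output and
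$$P_0(v,w)=(w,w),\qquad P_a(v,w)=(v,M_av),\quad a=1,\dots,r.$$
A consistent initial state is parameterized by its first component $v$. By induction, the state along any signal is $(Wv,Wv)$ or $(Wv,M_aWv)$, where $W$ is a possibly empty product of the given matrices. Determinability thus forces $W=0$. Conversely, the sequence $0,a_1,0,\dots,a_\ell,0$ produces $(Wv,Wv)$ with $W=M_{a_\ell}\cdots M_{a_1}$.

A computable bound on the number of switches would decide this problem by enumeration. ∎

Repeating a determinable signal indefinitely, with infinitely many switches, satisfies Assumption (A-1) of Tanwani and Trenn (2017). Their observer then converges, provided its local estimates are accurate enough. This applies in particular to the signals of Theorem 1.

## 8. Conclusions

The invariant-subspace test for switched ODEs extends to switched DAEs when a switch is admitted only after it has become safe. The resulting test is exact for observability from every initial mode, and it is polynomial for rational data. Prescribing the initial mode makes the problem PSPACE-complete, and asking only for the final state makes it undecidable.

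All results concern exact measurements. The signals constructed here need not be shortest or well conditioned, and choosing their durations to limit the effect of noise is a natural next problem.

## Appendix A. Detailed Proofs

### A.1. The algorithm of Theorem 1

We identify $\mathcal U_i$ with $\mathbb R^{\nu_i}$ and omit node indices that are clear from the walk.

*Computing the recursion.* We store row vectors at each node, so that $\mathcal F_i^k$ is the common kernel of the rows at $i$ of *generation* at most $k$. The candidates of generation $k+1$ are
$$hG_i^m\qquad\text{and}\qquad fJ_\gamma G_i^m,\qquad 0\le m<\nu_i.$$
Here $\gamma:i\to j$ is safe for $\mathcal F_i^k$, $h$ is a row of $H_\gamma$, and $f$ is a row stored at $j$ of generation at most $k$. A candidate is stored, together with this factorization, if it is independent of the rows already at $i$.

At most $\sum_i\nu_i$ rows are stored. Each is a product of polynomially many input matrices and so has polynomial bit size. Safety is a rank test. Thus all $\mathcal F_i$, and a trap if there is one, are found in polynomial time. From now on assume that all $\mathcal F_i$ vanish.

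*Constructing a walk.* Call a walk *good* for a subspace $\mathcal Q$ if its matrix (4) is injective on $\mathcal Q$ for some real durations, zero being allowed. We extend a walk from $i_0$ and maintain a rational subspace $\mathcal Q$ at its last node with this property:

> (I) Appending any walk that is good for $\mathcal Q$ gives a walk that is good for $\mathcal U_{i_0}$.

Initially $\mathcal Q=\mathcal U_{i_0}$. When $\mathcal Q=\{0\}$ we are done, by the observation after (4).

If $\mathcal Q\ne\{0\}$, choose a row $f_0$ of least generation among those stored at the current node that do not vanish on $\mathcal Q$. Unfolding its factorization gives edges $\gamma_0,\dots,\gamma_r$ and stored rows
$$f_t=f_{t+1}J_{\gamma_t}G^{m_t}\quad(t<r),\qquad f_r=hG^{m_r},$$
where $h$ is a row of $H_{\gamma_r}$. Let $k_t+1$ be the generation of $f_t$. Then $k_0>\dots>k_r$, the edge $\gamma_t$ is safe for $\mathcal F^{k_t}$, and $\mathcal Q_0:=\mathcal Q\subseteq\mathcal F^{k_0}$.

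For $t=0,1,\dots,r$ append $\gamma_t$ and put $\mathcal Q_{t+1}=J_{\gamma_t}(\mathcal Q_t\cap\ker H_{\gamma_t})$. Interrupt this process if the dimension drops, or if $t<r$ and $\mathcal Q_{t+1}\not\subseteq\mathcal F^{k_{t+1}}$. Every appended edge $\gamma_t$ is safe for $\mathcal Q_t$. Taking zero durations therefore shows that, after an interruption, (I) holds for $\mathcal Q_{t+1}$. We start again from that space.

If no interruption occurs, $\Phi=J_{\gamma_r}\cdots J_{\gamma_0}$ is injective on $\mathcal Q$. Let $(\mu_0,\dots,\mu_r)$ be the lexicographically first tuple of nonnegative integers for which
$$f^*=hG^{\mu_r}J_{\gamma_{r-1}}\cdots J_{\gamma_0}G^{\mu_0}$$
does not vanish on $\mathcal Q$. It exists because $f_0$ has this form. We start again from $\mathcal Q^*=\Phi(\mathcal Q\cap\ker f^*)$, whose dimension is $\dim\mathcal Q-1$.

To check (I), let a walk $w$ be good for $\mathcal Q^*$, with matrix $\mathcal O_w$ at suitable fixed durations. Then
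$$x\mapsto(f^*x,\;\mathcal O_w\Phi x) \tag{7}$$
is injective on $\mathcal Q$. The matrix (4) of $\gamma_0\cdots\gamma_rw$ contains the block $\mathcal O_w\Phi_{r+1}(\tau)$ and the row
$$c(\tau)=he^{G\tau_r}J_{\gamma_{r-1}}\cdots J_{\gamma_0}e^{G\tau_0}.$$
Divide this row by $\prod_t(\tau_t^{\mu_t}/\mu_t!)$, and let $\tau_0,\dots,\tau_r$ tend to zero in that order. By lexicographic minimality, the restrictions of the row and the block to $\mathcal Q$ have iterated limit (7). Injectivity is an open condition, so it holds for some positive $\tau$. Hence $\gamma_0\cdots\gamma_rw$ is good for $\mathcal Q$, and (I) holds for $\mathcal Q^*$.

*Length.* Each appended edge starts at a node where $\mathcal Q_t\subseteq\mathcal F^{k_t}$ and $\mathcal F^{k_t}\ne\mathcal F^{k_t+1}$. While the dimension is constant, these indices strictly decrease. This remains true across an interruption, because $\mathcal Q_{t+1}\not\subseteq\mathcal F^{k_{t+1}}$ makes the next index smaller than $k_{t+1}$. The count in Lemma 6 gives at most $L_*$ edges.

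*Running time.* To find $f^*$, compute for $t=r,\dots,0$ a basis, consisting of such products, of the span of all rows $hG^{\ell_r}J_{\gamma_{r-1}}\cdots J_{\gamma_t}G^{\ell_t}$. These bases show whether a partial choice $\mu_0,\dots,\mu_t$ has a completion that is nonzero on $\mathcal Q$. The exponents can thus be chosen one at a time. By the Cayley–Hamilton theorem, only exponents below the dimension of the node are needed.

Finally, every current subspace is the image, under the product of all jump maps used so far, of a subspace of $\mathcal U_{i_0}$. That subspace is cut out by rows which are products of polynomially many input matrices. All bit sizes therefore remain polynomial. ∎

### A.2. Membership in PSPACE

Positive rescaling of $G_i,H_\gamma,J_\gamma$ does not affect the existence of an observable walk. We may thus assume that they are integer matrices, and that each $H_\gamma$ has at most $n$ rows.

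Let $\Lambda_i$ be the exterior algebra of the space of rows of length $\nu_i$. For $\gamma:i\to j$, right multiplication by $J_\gamma$ induces a homomorphism $J_\gamma^*:\Lambda_j\to\Lambda_i$. Right multiplication by $G_i$ induces a derivation $\Delta_i$, and $e^{\Delta_i\tau}$ is the homomorphism induced by $e^{G_i\tau}$.

Let $\mathcal T_i\subseteq\Lambda_i$ be spanned by 1 and all exterior products of rows of a single matrix (4), over all timed walks from $i$. An observable walk from $i$ exists exactly when some element of $\mathcal T_i$ has a nonzero component of degree $\nu_i$.

Splitting off the first edge writes each such product, up to sign, as
$$e^{\Delta_i\tau}(\eta\wedge J_\gamma^*\omega).$$
Here $\eta$ is a possibly empty product of rows of $H_\gamma$, and $\omega$ is one of the generators of $\mathcal T_j$. Conversely, every such expression belongs to $\mathcal T_i$. Differentiating in $\tau$, and letting $\tau\to0$, shows that $(\mathcal T_i)$ is closed under the maps
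$$\Delta_i\qquad\text{and}\qquad\omega\mapsto\eta\wedge J_\gamma^*\omega. \tag{8}$$
By induction on the length of walks, it is the smallest family of subspaces that contains the elements 1 and is closed under (8).

Extend the maps (8) by zero to $\bigoplus_i\Lambda_i$, whose dimension is $D\le s2^n$, and call them $K_1,\dots,K_p$. There are at most exponentially many. Their entries are signed minors or signed sums of input entries, so each entry is computable in polynomial time.

Let $v$ have component 1 in each $\Lambda_i$, and let $z^\top$ extract the top-degree coefficient at the prescribed node. We must decide whether $z^\top Kv\ne0$ for some product $K$ of the $K_a$. Products of length below $D$ suffice, since the generated span stabilizes by then. As in the equivalence test of Tzeng (1996), consider
$$\sum_{\ell<D}(z\otimes z)^\top\Big(\sum_aK_a\otimes K_a\Big)^{\ell}(v\otimes v).$$
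This is the sum of the squares of all the numbers in question.

Integer matrix powering, with exponent at most the dimension, is in log-space uniform $\mathrm{NC}^2$ (Cook, 1985). It therefore needs space $O(\log^2M)$ on inputs of size $M$. Here $M$ is exponential in the size of the system, and each input bit can be recomputed in polynomial space. Thus (P2) is in PSPACE. For a free initial mode, apply the test to each mode in turn. ∎

## References

Babaali, M., Egerstedt, M., 2003. Pathwise observability and controllability are decidable. In: Proc. 42nd IEEE Conf. Decis. Control.

Berger, T., Ilchmann, A., Trenn, S., 2012. The quasi-Weierstraß form for regular matrix pencils. Linear Algebra Appl. 436, 4052–4069.

Blondel, V. D., Tsitsiklis, J. N., 1999. Complexity of stability and controllability of elementary hybrid systems. Automatica 35, 479–489.

Bonsma, P., Cereceda, L., 2009. Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances. Theoret. Comput. Sci. 410, 5215–5226.

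Cook, S. A., 1985. A taxonomy of problems with fast parallel algorithms. Inform. Control 64, 2–22.

Dai, L., 1989. Singular Control Systems. Springer, Berlin.

Frankl, P., 1982. An extremal problem for two families of sets. European J. Combin. 3, 125–127.

Ge, S. S., Sun, Z., Lee, T. H., 2001. Reachability and controllability of switched linear discrete-time systems. IEEE Trans. Autom. Control 46, 1437–1441.

Gurvits, L., 2002. Stabilities and controllabilities of switched systems (with applications to the quantum systems). In: Proc. 15th Int. Symp. Math. Theory of Networks and Systems.

Hearn, R. A., Demaine, E. D., 2005. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. Theoret. Comput. Sci. 343, 72–96.

Hibbard, T. N., 1961. Least upper bounds on minimal terminal state experiments for two classes of sequential machines. J. ACM 8, 601–612.

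Jungers, R. M., Kundu, A., Heemels, W. P. M. H., 2016. Observability and controllability analysis of linear systems subject to data losses. arXiv:1609.05840.

Küsters, F., Ruppert, M. G.-M., Trenn, S., 2015. Controllability of switched differential-algebraic equations. Syst. Control Lett. 78, 32–39.

Lee, D., Yannakakis, M., 1994. Testing finite-state machines: state identification and verification. IEEE Trans. Comput. 43, 306–320.

Lovász, L., 1977. Flats in matroids and geometric graphs. In: Combinatorial Surveys. Academic Press, pp. 45–86.

Manucci, M., Unger, B., 2024. Reachable and observable sets for switched systems via generalized Lyapunov equations: application to switched descriptor systems. arXiv:2407.20044.

Mason, P., Girard, A., 2025. Controllable sequences of minimal length for discrete-time switched linear control systems. Preprint.

Meng, B., Zhang, J.-F., 2006. Reachability conditions for switched linear singular systems. IEEE Trans. Autom. Control 51, 482–488.

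Nijenhuis, A., Wilf, H. S., 1978. Combinatorial Algorithms, 2nd Edition. Academic Press.

Paterson, M. S., 1970. Unsolvability in $3\times3$ matrices. Stud. Appl. Math. 49, 105–107.

Stanford, D. P., Conner, L. T., 1980. Controllability and stabilizability in multi-pair systems. SIAM J. Control Optim. 18, 488–497.

Sun, Z., Ge, S. S., Lee, T. H., 2002. Controllability and reachability criteria for switched linear systems. Automatica 38, 775–786.

Tanwani, A., Trenn, S., 2012. Observability of switched differential-algebraic equations for general switching signals. In: Proc. 51st IEEE Conf. Decis. Control, pp. 2648–2653.

Tanwani, A., Trenn, S., 2017. Determinability and state estimation for switched differential-algebraic equations. Automatica 76, 17–31. arXiv:1609.07253.

Tanwani, A., Trenn, S., 2019. Detectability and observer design for switched differential-algebraic equations. Automatica 99, 289–300. arXiv:1904.00124.

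Trenn, S., 2009. Distributional differential algebraic equations. Ph.D. thesis, Technische Universität Ilmenau.

Tzeng, W.-G., 1996. On path equivalence of nondeterministic finite automata. Inform. Process. Lett. 58, 43–46.

Xie, G., Wang, L., 2003. Controllability and stabilizability of switched linear-systems. Syst. Control Lett. 48, 135–155.
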